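# Metric Coverage is Gross Substitutes up to a Constant Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar, Khuller, Mount and Narasimhan showed that $k$ greedily chosen centers cover as many clients as the best $k$ centers once their radius is tripled. We show that a constant stretch of the radii does much more. Consider any reward that is a sum of nondecreasing concave functions of the numbers of open facilities in metric balls of arbitrary radii. In polynomial time we construct one *gross substitutes* function, evaluated by a minimum cost flow, that lies between this reward and the reward with radii multiplied by 29, on *every* set of facilities. No stretch below 5 is possible.

The theorem applies to the number of served clients in robust $k$-center, even with client-specific radii. It also applies to the service costs of $k$-median and $k$-means, with or without penalties and fault tolerance. Up to the same stretch, it lets us approximately count and sample good solutions, and select centers so that they are nested in $k$ and stable under site failures. It also gives a deterministic truthful mechanism for facility location. The $k$-median cost with a hard bound on the number of outliers is outside the class, and we show that it has no such approximation.

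## 1 Introduction

In a metric location problem we are given clients, a set $F$ of $n$ sites at which facilities may be opened, and a metric $d$ on all these points. We choose a set $S\subseteq F$ subject to a budget, and are judged by how close the clients are to $S$. Charikar, Khuller, Mount and Narasimhan [5] proposed two ways to keep a few distant clients, or *outliers*, from dictating the solution. In the *robust* formulation only $p$ clients need be served. In the *penalty* formulation any client may be dropped at a price.

Robust $k$-center asks for $k$ balls of radius $r$ that cover $p$ clients. This is a maximum coverage problem, so one expects to lose a constant fraction of the clients. Yet the greedy algorithm of [5] loses none if it may use radius $3r$. Constant factor algorithms have since been found for outliers in $k$-median and $k$-means [16, 13], client-specific radii [3], matroid constraints [15, 6], fault tolerance [10], and an unknown number of centers [17]. For $k$-median itself, a recent preprint reports the optimal ratio [23].

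Each of these results finds a good solution under one kind of constraint. We ask whether there is a common explanation in the objective function alone. Does a constant stretch turn the objective into a function on which greedy algorithms and local search are exact? We show that it does for the following class of objectives.

**Coverage rewards:** A *demand* $e$ consists of a client $j_e$, a radius $r_e\ge0$, and weights $w_e(1)\ge\dots\ge w_e(n)\ge0$. It pays $w_e(m)$ for the $m$-th open facility within its radius. Put $w_e(m)=0$ for $m>n$, and $\varphi_e(m)=w_e(1)+\dots+w_e(m)$. The *reward of $S$ at stretch $\alpha$* is

$$R_\alpha(S)=\sum_e\varphi_e\bigl(|\{i\in S: d(i,j_e)\le\alpha r_e\}|\bigr).$$

If each client has one demand with weights $1,0,0,\dots$, then $R_1(S)$ is the number of clients that are not outliers. Sums of distances are expressed by giving each client demands of many radii (Section 4). All input numbers are rational.

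**Gross substitutes:** A function $g:2^F\to\mathbb R$ is *gross substitutes* if for all $S,T\subseteq F$ and $s\in S\setminus T$, either

$$g(S)+g(T)\le g(S-s)+g(T+s),\tag{1.1}$$

or there is $t\in T\setminus S$ with

$$g(S)+g(T)\le g(S-s+t)+g(T+s-t).\tag{1.2}$$

This property is also called M$^\natural$-concavity, and is equivalent to the condition of Kelso and Crawford [14, 9]. When $|S|\le|T|$, alternative (1.2) always holds [21]. On sets of a fixed size, $g$ is thus a valuated matroid [8]. Greedy insertion and single-swap local search maximize such functions exactly for every $k$ [20]. General submodular functions cannot be approximated by them within any constant factor [7].

**1.1 Structural Results.** Our main result holds in every metric.

**The sandwich theorem:** For every coverage reward we can construct, in polynomial time, a flow network whose value is a gross substitutes function $g$ with

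$$R_1(S)\le g(S)\le R_{29}(S)\qquad\text{for all }S\subseteq F.$$

Only the radii are relaxed, and no reward is lost. The network does not depend on $k$, on $p$, on opening costs, or on any constraint on $S$. If all radii are equal, 29 can be replaced by 7.

**Service costs:** On all nonempty sets, the $k$-median service cost is within a factor 29 of the negative of a gross substitutes function. Theorem 4.2 also covers penalties, fault tolerance, and arbitrary nondecreasing functions of distance.

**Lower bounds:** The constant 29 cannot be replaced by any constant below 5. We do not determine the best constant. For the robust $k$-median cost, which is the sum of the $p$ smallest distances, no constant factor is possible (Appendix A).

**1.2 Algorithmic Results.** The theorem gives a single algorithm for all coverage rewards, with opening costs and under any matroid constraint. Specialized algorithms often have better constants. The benefit of a guarantee on every set is that it supports tasks beyond finding one solution. We know of no earlier algorithms with the following guarantees.

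**Counting and sampling:** For any $B$, there is a family of $k$-sets that contains every set of $k$-median cost at most $B$, contains none of cost above $29B$, and can be approximately counted and almost uniformly sampled in polynomial time. The same holds between the $k$-sets that cover $p$ clients at radius $r$ and those that cover $p$ clients at radius $7r$.

**Stable selection:** One rule selects $k$ centers from any set of available sites and earns the optimal coverage reward at stretch 29. Raising $k$ never closes a center, and neither does the failure of other sites. If only the first property is needed, a greedy algorithm achieves stretch $7+4\sqrt2<12.66$.

**Truthful facility location:** Suppose each seller owns several sites with private opening costs, and no seller owns them all. Then uncapacitated facility location has a deterministic, truthful, polynomial time 29-approximation. Minooei and Swamy [18] gave a randomized 2-approximation that is truthful in expectation.

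**1.3 Earlier Ideas.** The construction builds on two ideas. For a single radius, with each client counted once, Chen, Li, Liang and Wang [6] matched the centers of an arbitrary solution to the greedy disks of [5]. Anegg, Vargas Koch and Zenklusen [2] formulated this as a partition that works for all solutions at once. That case of our theorem is implicit in their work, and Section 3 extends their matching to concave rewards.

Joining clusters of different radii by disjoint paths is due to Bajpai, Chakrabarty, Chekuri and Negahbani [3]. Their graph is built from a linear programming solution, so it is tied to one constraint on the centers. They remark that the greedy approach of [5] seems difficult to adapt to unequal radii. Building the graph from greedy disks is what lets one network describe every solution.

## 2 Lower Bounds

For a single radius, the algorithm of [5] orders the sites so that every prefix, at stretch 3, earns the optimal reward for its size. Unequal radii require more.

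**Theorem 2.1.** *For every $\alpha<5$ there is a coverage reward on a tree metric for which no gross substitutes function satisfies $R_1\le g\le R_\alpha$. Moreover, no ordering of the sites has $R_\alpha(S_k)\ge\max_{|T|=k}R_1(T)$ for all its prefixes $S_k$.*

*Proof.* Call a $k$-set $S$ *good* if $R_\alpha(S)\ge\max_{|T|=k}R_1(T)$. Call a site *safe* if it lies in a good $k$-set for every $k\ge1$. The first site of an ordering as in the statement would be safe.

A function $g$ as in the statement would also give a safe site. Let $v$ maximize $g(\{v\})$, and let $T$ maximize $g$ over $k$-sets. If $v\notin T$, then (1.2) with $S=\{v\}$ gives $t\in T$ with $g(T+v-t)\ge g(T)$. So $v$ lies in a maximizer, and every maximizer is good. It therefore suffices to construct an instance with no safe site.

Choose $D\ge2$ with $5-2^{2-D}>\alpha$, and put $r_t=2^{-t}$. Take a complete binary tree of depth $D$ whose nodes are sites. Each edge from depth $t$ to depth $t+1$ has length $2r_t$. We add the following demands and sites.

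- The midpoint of each such edge has a demand of radius $r_t$ and *rank* $t$. We say that it *belongs* to the upper end of the edge.
- If $t\le D-2$, a *pendant* site is attached to this midpoint by an edge of length $r_t$. It has a demand of radius 0 and rank $t+2$.
- Each node of depth $D$ has a demand of radius 0 and rank $D$.

Each demand pays only for its first facility, and outweighs all demands of larger rank together.

Let $O_t$ consist of the nodes of depth $t$ and the pendant sites of rank at most $t$. It meets every demand of rank at most $t$ at stretch 1. So a good set $S$ of size $|O_t|$ meets all these demands at stretch $\alpha$. In particular, $S$ contains the pendant sites of rank at most $t$, and has exactly $2^t$ other sites.

Suppose $t<D$. A demand belonging to a node $u$ of depth $t$ is at distance at least $r_t+2r_{t-1}=5r_t$ from every site outside the subtree of $u$. Pendant sites inside that subtree have rank above $t$. Hence the other $2^t$ sites of $S$ lie one in each subtree rooted at depth $t$.

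For $t=D$ the only good set is $O_D$. So a safe site is a pendant site or a node of depth $D$. A pendant site of rank $t+2$ lies in no subtree rooted at depth $t+1$, and hence in no good set of size $|O_{t+1}|$. A node of depth $D$ is at distance $1+2\sum_{t<D}r_t=5-2^{2-D}>\alpha$ from one of the two demands of rank 0. So it does not form a good set of size 1. ∎

## 3 Greedy Covering at One Scale

A site $i$ *serves* a demand $e$ if $d(i,j_e)\le r_e$. Let $F_e$ be the set of such sites. From now on we assume that all radii are positive. A zero radius can be replaced by a positive one smaller than $1/29$ of the least positive distance, without changing $R_\alpha$ for $\alpha\le29$.

Our greedy algorithms keep a counter $c_e$ for each demand, initially zero. The *current weight* of $e$ is $u_e=w_e(c_e+1)$. The *residual reward* of $A\subseteq F$ is

$$\Phi(A)=\sum_e\bigl[\varphi_e(c_e+|A\cap F_e|)-\varphi_e(c_e)\bigr].$$

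To *collect* a set $E$ of demands is to gain $u(E)=\sum_{e\in E}u_e$ and then add one to the counter of each demand in $E$. We write $\Phi'$ for the residual reward after this step.

**Lemma 3.1.** *Let $s\in A$. Suppose that the demands outside $E$ served by $s$ have total current weight at most that of the demands in $E$ served by no site of $A$. Then*

$$\Phi(A)\le u(E)+\Phi'(A-s).$$

*Proof.* The function $\psi_e(m)=\varphi_e(c_e+m)-\varphi_e(c_e)$ is nondecreasing and concave, with $\psi_e(0)=0$ and $\psi_e(1)=u_e$. Let $a_e=|A\cap F_e|$. The left side is $\sum_e\psi_e(a_e)$, and the right side is

$$\sum_e\psi_e\bigl(a_e-\mathbf 1[s\in F_e]+\mathbf 1[e\in E]\bigr).$$

A term decreases only if $s\in F_e$ and $e\notin E$, and then by at most $u_e$. A term with $e\in E$ and $a_e=0$ increases by $u_e$. ∎

Fix $\rho>0$ and a set $\mathcal D$ of demands with radii at most $\rho$. The following algorithm considers only these demands. It opens no facilities. Instead it creates *slots*, each of which can later be claimed by a nearby facility.

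- While some site serves a demand of positive current weight:
  - Let $v$ be a site for which the demands it serves have the largest total current weight.
  - Let $E=\{e\in\mathcal D: d(v,j_e)\le r_e+2\rho\}$.
  - Create a slot with *center* $v$, *scale* $\rho$ and *value* $u(E)$, and collect $E$.

A site may be the center of several slots. Each iteration raises some counter that was below $n$, so there are at most $n|\mathcal D|$ slots.

**Lemma 3.2.** *For every $S\subseteq F$ there is a partial matching between $S$ and the slots such that each matched site is within $4\rho$ of the center of its slot, and the matched slots have total value at least $\sum_{e\in\mathcal D}\varphi_e(|S\cap F_e|)$.*

*Proof.* We follow the algorithm and maintain the set $A$ of unmatched sites of $S$. Initially $A=S$, and $\Phi(A)$ is the sum in the statement. At termination $\Phi(A)=0$, since every demand served by a site has current weight zero. It suffices to show that in each iteration $\Phi(A)$ falls by at most the value newly matched. Consider an iteration with center $v$ and set $E$.

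Suppose first that $v$ and some $s\in A$ serve a common demand. Then $d(s,v)\le2\rho$, so every demand served by $s$ lies in $E$. Match $s$ to the new slot and apply Lemma 3.1.

Suppose next that no such site exists, but some $s\in A$ serves a demand $e\in E$. Then $d(s,v)\le2r_e+2\rho\le4\rho$. The demands served by $v$ lie in $E$ and are served by no site of $A$. By the choice of $v$, they weigh at least as much as all the demands served by $s$. Again match $s$ and apply Lemma 3.1.

In the remaining case no site of $A$ serves a demand of $E$. Leave the slot unmatched. Then $\Phi'(A)=\Phi(A)$. ∎

## 4 The Flow Network

Assign each demand $e$ to the integer power of two $\rho$ with $\rho/2<r_e\le\rho$. Run the algorithm of Section 3 separately at each scale that has a demand.

Lemma 3.2 gives one matching problem per scale. We cannot simply add their values, because gross substitutes functions are not closed under addition. Instead a facility will travel through its slots in order of increasing scale. The network forgets which facility entered a slot, but this causes an error in position only of the order of that slot's scale.

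Write $v(\sigma)$ and $\rho(\sigma)$ for the center and scale of a slot $\sigma$. Form an acyclic graph on the sites and the slots, with the following arcs.

- There is an arc from site $i$ to slot $\sigma$ if $d(i,v(\sigma))\le4\rho(\sigma)$.
- There is an arc from slot $\sigma$ to slot $\sigma'$ if $\rho(\sigma)<\rho(\sigma')$ and $d(v(\sigma),v(\sigma'))\le4\rho(\sigma)+4\rho(\sigma')$.

Define $g(S)$ to be the largest total value of the slots on a family of vertex-disjoint paths, one starting at each site of $S$. A path may consist of its site alone.

**Lemma 4.1.** $R_1(S)\le g(S)$.

*Proof.* Take the matching of Lemma 3.2 at every scale. For $i\in S$, list the slots matched to $i$ by increasing scale. Each such slot $\sigma$ has $d(i,v(\sigma))\le4\rho(\sigma)$. By the triangle inequality, $i$ followed by this list is a path. The paths are disjoint because each slot is matched at most once. Summing Lemma 3.2 over the scales shows that their value is at least $R_1(S)$. ∎

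**Lemma 4.2.** $g(S)\le R_{29}(S)$.

*Proof.* Suppose a path from site $i$ reaches a slot $\sigma$ of scale $\rho$. Its earlier slots have distinct scales among $\rho/2,\rho/4,\dots$. Hence

$$d(i,v(\sigma))\le4\rho+8(\rho/2+\rho/4+\cdots)=12\rho.$$

If demand $e$ was collected when $\sigma$ was created, then

$$d(i,j_e)\le12\rho+(r_e+2\rho)\le29r_e.\tag{4.1}$$

Now fix a family of disjoint paths from $S$ and a demand $e$. The slots that collected $e$ all have the same scale. The $a$-th of them received $w_e(a)$ of its value from $e$. Suppose the paths visit $m$ of these slots. Since the weights are nonincreasing, $e$ contributes at most $\varphi_e(m)$ to the value of the paths.

A path visits at most one slot per scale, so these $m$ slots lie on paths from $m$ distinct sites of $S$. By (4.1), all these sites are within $29r_e$ of $j_e$. Thus $e$ contributes at least $\varphi_e(m)$ to $R_{29}(S)$. ∎

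The next lemma is a case of the standard fact that network flows induce M$^\natural$-concave functions [20]. We include the short proof.

**Lemma 4.3.** *The function $g$ is gross substitutes, and $g(S)$ can be computed by one minimum cost flow.*

*Proof.* Split each slot into an entry and an exit, joined by an arc whose profit is the value of the slot. Add a sink $z$, with an arc from every site and every exit. All arcs have capacity one. Families of disjoint paths from $S$ correspond to integral flows in which each site of $S$ sends one unit to $z$. So $g(S)$ is the largest profit of such a flow.

Let $x$ and $y$ be optimal integral flows for $S$ and $T$. Form a digraph from the arcs used only by $x$ and the reverses of the arcs used only by $y$. Out-degree minus in-degree is $1$ on $S\setminus T$, is $-1$ on $T\setminus S$, is $|T|-|S|$ at $z$, and is zero elsewhere. So from any $s\in S\setminus T$ there is a path to some $t\in T\setminus S$ or, if $|S|>|T|$, possibly to $z$.

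Exchange the values of $x$ and $y$ on the arcs of this path. If it ends at $t$, we obtain flows for $S-s+t$ and $T+s-t$. If it ends at $z$, we obtain flows for $S-s$ and $T+s$. The total profit is unchanged, which proves (1.2) or (1.1). ∎

**Theorem 4.1.** *For every coverage reward in a metric space, we can construct in polynomial time a flow network whose value function $g$ is gross substitutes and satisfies*

$$R_1(S)\le g(S)\le R_{29}(S)\qquad\text{for all }S\subseteq F.$$

*If all radii are equal, 29 can be replaced by 7.*

*Proof.* The first claim follows from Lemmas 4.1–4.3. If all radii equal $r$, use the single scale $\rho=r$. Each path then has at most one slot, and the bound in (4.1) becomes $4r+3r$. ∎

We now turn to service costs. Let $d_m(j,S)$ be the distance from client $j$ to its $m$-th nearest site in $S$, or $\infty$ if $|S|<m$. Give each client an efficiently computable nondecreasing function $h_j:[0,\infty]\to[0,\infty)$ and coefficients $a_{j1}\ge\dots\ge a_{jn}\ge0$. Define

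$$C_\alpha(S)=\sum_j\sum_m a_{jm}\,h_j\bigl(d_m(j,S)/\alpha\bigr).$$

The true cost is $C_1$. Let $K=C_1(\emptyset)$.

**Theorem 4.2.** *For every such cost we can construct in polynomial time a gross substitutes function $g$, evaluated by a minimum cost flow, with*

$$C_{29}(S)\le K-g(S)\le C_1(S)\qquad\text{for all }S\subseteq F.$$

*Proof.* For client $j$, let $b_1<\dots<b_q$ be its distinct distances to sites, and put $b_{q+1}=\infty$. For each $l\le q$, create a demand at $j$ with radius $b_l$ and weights

$$w(m)=a_{jm}\bigl(h_j(b_{l+1})-h_j(b_l)\bigr).$$

At stretch $\alpha$, its $m$-th weight is earned exactly when $b_l\ge d_m(j,S)/\alpha$. The sum over $l$ telescopes, giving

$$K-R_\alpha(S)=\sum_j\sum_m a_{jm}\,h_j(b^*_{jm}),$$

where $b^*_{jm}$ is the least of $b_1,\dots,b_{q+1}$ that is at least $d_m(j,S)/\alpha$. Thus $K-R_\alpha\ge C_\alpha$, with equality for $\alpha=1$. Now apply Theorem 4.1. ∎

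**Remark:** Take coefficients $1,0,0,\dots$ and $h_j(x)=\min(x,\Delta)$, where $\Delta$ is the diameter. On nonempty sets $C_1$ is the $k$-median service cost $C$, and

$$C(S)/29\le K-g(S)\le C(S).\tag{4.2}$$

Squaring $h_j$ gives $k$-means, with factor $29^2$. The choice $h_j(x)=\min(x,p_j)$ gives the penalty formulation of [5], and the penalties themselves are not scaled. Taking the first $\ell_j$ coefficients equal to one requires client $j$ to connect to $\ell_j$ facilities.

## 5 Algorithms

Throughout this section, $g$ is the function of Theorem 4.1 or 4.2.

**5.1 Opening costs and matroids.** Let site $i$ have opening cost $f_i$. Join a new source to each site $i$ by a unit arc of cost $f_i$. A flow of value $k$ then maximizes $g(S)-f(S)$ over all $k$-sets. Any sites may also be forced open or closed.

For a matroid constraint we use valuated matroid intersection [19]. It maximizes, in polynomial time, the sum of two valuated matroids given by oracles. For each $k$, apply it to $g-f$ on $k$-sets and to the rank $k$ truncation of the matroid. We thus obtain:

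**Theorem 5.1.** *Given a coverage reward, opening costs, and a matroid on $F$, we can find in polynomial time an independent set $S$ with $R_{29}(S)-f(S)\ge R_1(T)-f(T)$ for every independent set $T$.*

**5.2 Counting and sampling.** We use two known results. Let $g$ satisfy (1.2) on $k$-sets, let $\beta\ge0$, and let $\mu_\beta(S)$ be proportional to $e^{\beta g(S)}$. Brändén and Huh [4, Theorems 3.14 and 2.30] show that the generating polynomial of $\mu_\beta$ is strongly log-concave.

The *down-up walk* deletes a uniformly random element, and then moves to a $k$-set containing the remainder with probability proportional to $\mu_\beta$. It is reversible. For strongly log-concave distributions, Anari, Liu, Oveis Gharan and Vinzant [1, Theorem 1.1] show that its spectral gap is at least $1/k$. From a state $S_0$, it comes within total variation distance $\delta$ of $\mu_\beta$ in $k\ln(1/(\delta\mu_\beta(S_0)))$ steps.

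We need the uniform distribution on the sets above a threshold, and obtain it by rejection. The point of the next proof is that the spectral gap also bounds the rejection rate.

**Lemma 5.1.** *Let $g$ be integer valued and satisfy (1.2) on $k$-sets. Let $\theta$ be an integer with $|g-\theta|\le M$, where $M\ge1$, and suppose that*

$$L=\{S:|S|=k,\ g(S)\ge\theta\}$$

*is nonempty. Given an oracle for $g$ and a maximizer, we can sample from $L$ within total variation distance $\epsilon$ of uniform, in time polynomial in $n$, $\log M$ and $1/\epsilon$.*

*Proof.* We may assume $1\le k<n$. Let $Z(\beta)=\sum_{|S|=k}e^{\beta(g(S)-\theta)}$. A *trial* draws $S$ from $\mu_\beta$ and, if $S\in L$, accepts it with probability $e^{-\beta(g(S)-\theta)}$. Each member of $L$ is output with probability exactly $1/Z(\beta)$. So an accepted set is uniform, and the trial succeeds with probability $|L|/Z(\beta)$.

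Let $\Gamma$ consist of $0$ and those numbers $n(1-1/n)^m$, $m=0,1,\dots$, that are at least $1/(2M)$. It has $O(n\log(nM))$ elements. We claim that

$$Z(\beta)\le11kn|L|\quad\text{for some }\beta\in\Gamma.\tag{5.1}$$

If $\mu_0(L)\ge1/2$, take $\beta=0$. Otherwise, note that the sets outside $L$ contribute at most $2^ne^{-n}<1$ to $Z(n)$, so $\mu_n(L)>1/2$. Hence $\mu_{\beta^*}(L)=1/2$ for some $\beta^*\in(0,n)$.

Let $P$ be the transition matrix of the walk at $\beta^*$. Applying the spectral gap to the indicator of $L$ gives

$$\frac1{4k}\le\sum_{S\in L}\ \sum_{S'\notin L}\mu_{\beta^*}(S')P(S',S).$$

Each $S$ has at most $kn$ neighbors $S'$, and $P(S',S)\le1/k$. For $S'\notin L$ we have $\mu_{\beta^*}(S')\le1/Z(\beta^*)$. Therefore $Z(\beta^*)\le4kn|L|$.

If $\beta^*\le1/M$, then $Z(0)\le eZ(\beta^*)$, which gives (5.1). Otherwise $\Gamma$ contains $\beta=(1-\eta)\beta^*$ for some $0\le\eta\le1/n$. Since $Z(\beta^*)\ge1$ and $Z(0)\le2^n$, Hölder's inequality gives

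$$Z(\beta)\le Z(\beta^*)^{1-\eta}Z(0)^\eta\le2Z(\beta^*).$$

This proves (5.1).

A trial with $\beta$ drawn uniformly from $\Gamma$ therefore succeeds with probability at least $1/(11kn|\Gamma|)$. Run polynomially many trials and return the first accepted set. Implement each draw by the walk started at the maximizer, whose probability is at least $2^{-n}$. Polynomially many steps and bits of precision make the total error at most $\epsilon$. ∎

**Theorem 5.2.** *For every coverage reward, size $k$ and threshold $\theta$, there is a family $L$ with*

$$\{S:|S|=k,\ R_1(S)\ge\theta\}\ \subseteq\ L\ \subseteq\ \{S:|S|=k,\ R_{29}(S)\ge\theta\}$$

*that has the following properties. In time polynomial in the input size and $1/\epsilon$, we can estimate $|L|$ within a factor $1\pm\epsilon$ with probability at least $3/4$. If $L$ is nonempty, we can also sample from it within total variation distance $\epsilon$ of uniform. For equal radii, 29 can be replaced by 7.*

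*Proof.* Let $L$ consist of the $k$-sets with $g(S)\ge\theta$, and scale the weights and $\theta$ to integers. The inclusions follow from Theorem 4.1. One flow computation finds a maximizer and decides whether $L$ is empty. Lemma 5.1 gives the sampler.

Forcing some sites open and others closed leaves a function on the remaining sites that still satisfies (1.2). We can still evaluate and maximize it. So we can sample from all these subfamilies, and the standard reduction from counting to sampling [12] estimates $|L|$. ∎

**Remark:** For $k$-median take $\theta=K-B$. By (4.2), $L$ contains all $k$-sets of cost at most $B$ and none of cost above $29B$. For robust $k$-center take $\theta=p$. Some stretch is unavoidable here, since it is NP-hard to distinguish instances with a solution at radius $r$ from those with none at any radius below $3r$ [11, 5].

**5.3 Stable selection.** Suppose that only the sites in $A\subseteq F$ are available. Let $\mathrm{Sel}(A,k)$ be the $k$-subset of $A$ that maximizes $g$. To break ties, number the sites and add $\eta\sum_{i\in S}2^{-i}$ to $g(S)$, for a sufficiently small $\eta>0$. This preserves (1.2) and makes every maximizer unique.

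**Theorem 5.3.** *For every coverage reward, $\mathrm{Sel}(A,k)$ can be computed in polynomial time, and $R_{29}(\mathrm{Sel}(A,k))\ge R_1(T)$ for every $k$-set $T\subseteq A$. Moreover, whenever $A'\subseteq A$ and $k\le k'\le|A'|$,*

$$\mathrm{Sel}(A,k)\cap A'\subseteq\mathrm{Sel}(A',k').$$

*Proof.* The first sentence follows from Section 5.1 and Theorem 4.1. Let $S=\mathrm{Sel}(A,k)$ and $T=\mathrm{Sel}(A',k')$, and suppose that $s\in(S\cap A')\setminus T$. Since $|S|\le|T|$, inequality (1.2) holds for some $t\in T\setminus S$. But $S-s+t$ is another $k$-subset of $A$, and $T+s-t$ is another $k'$-subset of $A'$. They have strictly smaller perturbed values than $S$ and $T$, respectively. This contradicts (1.2). ∎

**Remark:** With $A'=A$ and the $k$-median cost, this is the nesting property of the online median of Mettu and Plaxton [17]. With $k'=k$, it says that the failure of $q$ sites requires at most $q$ new centers. The guarantee does not degrade over a sequence of failures and repairs, since the selection depends only on the current $A$ and $k$.

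**5.4 Truthful facility location.** Suppose the sites are partitioned among sellers, with seller $a$ owning $F_a\ne F$. Each seller privately knows the nonnegative opening costs $f_i$ of its sites. We wish to minimize $f(S)+C(S)$ over nonempty $S$, where $C$ is the sum of the client distances.

**Theorem 5.4.** *In this setting there is a deterministic polynomial time 29-approximate mechanism in which reporting true costs is a dominant strategy and gives nonnegative utility.*

*Proof.* Given reported costs $b$, put $H(S)=b(S)+K-g(S)$. Choose a nonempty $S$ minimizing $H$, using Section 5.1 for each $k$. Make the Vickrey–Clarke–Groves payments (see [22]): seller $a$ receives

$$\min_{\emptyset\ne T\subseteq F\setminus F_a}H(T)\ -\ H(S)\ +\ b(S\cap F_a).$$

Neither $g$ nor the first term depends on this seller's report. Its utility is the first term minus

$$f(S\cap F_a)+b(S\setminus F_a)+K-g(S).$$

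If it reports truthfully, the mechanism minimizes exactly this expression. So the truth maximizes its utility, and that utility is nonnegative. When all sellers are truthful, (4.2) gives, for every nonempty $T$,

$$f(S)+C(S)\le29H(S)\le29H(T)\le29\bigl(f(T)+C(T)\bigr).\qquad∎$$

**5.5 A greedy algorithm for unequal radii.** If we only need solutions nested in $k$, the algorithm of [5] extends directly, with a smaller stretch. Let $\tau=1+1/\sqrt2$ and

$$\alpha=1+2\tau+\frac{2\tau^2}{\tau-1}=7+4\sqrt2.$$

Demand $e$ has *level* $t$ if $\tau^{t-1}<r_e\le\tau^t$. Scale the metric so that the levels lie in $\{1,\dots,N\}$, where $N$ is polynomial in the input size.

A *chain* is a sequence of sites $x_0,\dots,x_N$, with repetitions allowed, such that $d(x_{t-1},x_t)\le2\tau^t$ for all $t$. Its demands of level $t$ are those of level $t$ served by $x_t$. Its weight is the total current weight of its demands. Chains play the role of the shrinking sequences of balls in [17], but we optimize the whole sequence at once. The algorithm uses the counters of Section 3, on all demands together.

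- Repeat $n$ times:
  - Find, by dynamic programming, a heaviest chain whose first site $x_0$ is not yet open.
  - Open $v=x_0$, and collect $E=\{e:d(v,j_e)\le\alpha r_e\}$.

**Theorem 5.5.** *For every coverage reward and every $k$, the set $S_k$ of the first $k$ sites opened satisfies $R_{7+4\sqrt2}(S_k)\ge\max_{|T|=k}R_1(T)$.*

*Proof.* Fix a $k$-set $T$ and start with $A=T$. In each of the first $k$ iterations we remove from $A$ a site $s$ that satisfies the hypothesis of Lemma 3.1, and we keep $A$ disjoint from the open sites. The total gain is then at least the initial value $\Phi(T)=R_1(T)$. This gain equals $R_\alpha(S_k)$, because $c_e$ counts the open sites within $\alpha r_e$ of $j_e$.

Consider one iteration. The chosen chain satisfies

$$d(v,x_t)\le\frac{2\tau^{t+1}}{\tau-1}.\tag{5.2}$$

Each of its demands $e$ therefore has $d(v,j_e)\le\bigl(1+2\tau^2/(\tau-1)\bigr)r_e$, and lies in $E$.

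If $v\in A$, take $s=v$. All the demands it serves lie in $E$, so the hypothesis holds. Assume from now on that $v\notin A$.

If no site of $A$ serves a demand of the chain, take any $s\in A$. The constant chain at $s$ is no heavier than the chosen one, so the hypothesis holds again.

Otherwise, let $t$ be the lowest level at which a demand of the chain is served by a site of $A$, and let $s$ be such a site. Then $d(s,x_t)\le2\tau^t$. If $s$ serves a demand $e$ of level at least $t$, then $\tau^t<\tau r_e$, and (5.2) gives

$$d(v,j_e)\le\frac{2\tau^{t+1}}{\tau-1}+2\tau^t+r_e\le\alpha r_e.$$

So every demand outside $E$ served by $s$ has level below $t$.

The sequence $s,\dots,s,x_t,\dots,x_N$ is also a chain whose first site is not open. Hence the demands below level $t$ served by $s$ weigh no more than the demands of the chosen chain below level $t$. The latter lie in $E$, and by the choice of $t$ no site of $A$ serves them. This is the hypothesis of Lemma 3.1. ∎

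## References

[1] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *Proc. 51st STOC*, 2019.

[2] G. Anegg, L. Vargas Koch, and R. Zenklusen. Techniques for generalized colorful k-center problems. arXiv:2207.02609, 2022.

[3] T. Bajpai, D. Chakrabarty, C. Chekuri, and M. Negahbani. Revisiting priority k-center: Fairness and outliers. In *Proc. 48th ICALP*, 2021. arXiv:2103.03337.

[4] P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192:821–891, 2020.

[5] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *Proc. 12th SODA*, pages 642–651, 2001.

[6] D. Z. Chen, J. Li, H. Liang, and H. Wang. Matroid and knapsack center problems. *Algorithmica*, 75:27–52, 2016.

[7] S. Dobzinski, U. Feige, M. Feldman, and R. Paes Leme. Are gross substitutes a substitute for submodular valuations? arXiv:2102.13343, 2021.

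[8] A. W. M. Dress and W. Wenzel. Valuated matroids. *Advances in Mathematics*, 93:214–250, 1992.

[9] S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28:463–469, 2003.

[10] M. Hajiaghayi, W. Hu, J. Li, S. Li, and B. Saha. A constant factor approximation algorithm for fault-tolerant k-median. In *Proc. 25th SODA*, 2014.

[11] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33:533–550, 1986.

[12] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[13] T. Jiang. A combinatorial (9+ε)-approximation for k-means with outliers. arXiv:2612.26117, 2026.

[14] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50:1483–1504, 1982.

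[15] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal, and B. Saha. The matroid median problem. In *Proc. 22nd SODA*, 2011.

[16] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. In *Proc. 50th STOC*, 2018.

[17] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32:816–832, 2003.

[18] H. Minooei and C. Swamy. Truthful mechanism design for multidimensional covering problems. In *Proc. 8th WINE*, 2012.

[19] K. Murota. Valuated matroid intersection II: Algorithms. *SIAM Journal on Discrete Mathematics*, 9:562–576, 1996.

[20] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

[21] K. Murota and A. Shioura. Simpler exchange axioms for M-concave functions on generalized polymatroids. *Japan Journal of Industrial and Applied Mathematics*, 35:235–259, 2018.

[22] N. Nisan, T. Roughgarden, É. Tardos, and V. Vazirani, editors. *Algorithmic Game Theory.* Cambridge University Press, 2007.

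[23] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

## Appendix

## A Gap example for the robust k-median cost

Let $C^p(S)$ be the sum of the $p$ smallest client distances to $S$. Fix any $\alpha\ge1$. We give an instance in which no function $h$ with $-h$ gross substitutes satisfies $C^p/\alpha\le h\le C^p$ on all nonempty sets.

Take three sites $a,b,c$ at mutual distance $D>2\alpha$. Place one client at $b$ and one at $c$. Attach two more clients to $a$ by edges of length 1, and let $p=2$. Then

$$C^p(\{a\})=2,\qquad C^p(\{b,c\})=0,\qquad C^p(\{b\})=C^p(\{c\})=D.$$

Apply (1.2) to $-h$ with $S=\{a\}$ and $T=\{b,c\}$. For some $t\in\{b,c\}$,

$$h(\{t\})+h(T+a-t)\le h(\{a\})+h(\{b,c\})\le2.$$

The left side is at least $D/\alpha>2$, a contradiction. Thus the min-sum cost with penalties has a gross substitutes approximation, while the min-sum cost with a hard bound on the number of outliers does not.
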